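# Error bounds for fast state estimation under sensor attacks: a reference measurement approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Yang accelerate secure state estimation by grouping sensors into types and discarding the attack hypotheses that contradict the data of a type. This paper gives a short proof of their error bounds for linear systems with bounded noise, at most $s$ attacked sensors and a $2s$-sparse observable measurement window. Every returned estimate obeys the bounds with the original constants, however the search is pruned. With the original pruning, however, the search can fail to return an estimate. After two corrections, termination follows from one triangle inequality around a reference measurement in each type. This gives the theorem on detectable attacks with its original threshold and bound, and the theorem on arbitrary attacks with a corrected constant. A different pruning rule, which uses no median, also recovers the original constant once a minimum in its definition is replaced by a maximum.

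*Key words:* cyber-physical systems, secure state estimation, sensor attacks, sensor types.

## 1 Introduction

Secure state estimation (SSE) asks for the state of a cyber-physical system when an unknown set of at most $s$ sensors reports arbitrary values. It is solvable when the system remains observable after the loss of any $2s$ sensors [2,3]. The direct solution tries each set of $s$ sensors in turn, so its cost is combinatorial.

Several ways of lowering this cost are known. Convex relaxation [2] and projected gradient methods [3] avoid the search under additional conditions on the system. Satisfiability solvers [4], set covers [5] and set partitions [6] shorten it. Decomposition methods [7,8] split it into smaller problems. An and Yang [1] group the sensors that carry equivalent information into *types*, and prune the search by comparing the measurements of each type with their median. Their Theorem 1 bounds the estimation error when the attacks exceed a detection threshold, and their Theorem 2 treats arbitrary attacks.

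The proofs in [1] pass through four statements on attack location, a two-scenario analysis and explicit pseudo-inverse calculations. We know of no other proof. These proofs address two separate matters: a returned estimate is accurate, and an estimate is returned. The first needs nothing about sensor types. The second is false for the pruning as printed, so it cannot be proved without a correction.

This paper separates the two matters. Under the assumptions of Section 2, it obtains the following.

- The inequalities of both theorems of [1] hold, with unchanged constants, for every returned estimate (Lemma 1).
- If hypotheses with fewer than $s$ sensors are allowed and small types are tested pairwise, the search terminates (Proposition 1). For detectable attacks, the threshold and bound are those of [1] (Theorem 1). For arbitrary attacks, the constant has to be corrected (Theorem 2).
- A single pruning rule, with no median and no distinction between small and large types, gives both bounds in their original form, with the minimum $m_T$ of [1] replaced by a maximum (Theorem 3). Its search space can be larger.

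Section 4 shows that the printed version fails without each correction. All statements about [1] concern its arXiv text.

The ingredients are elementary and have precedents. The sensor types, the pruning rules and the computation in Lemma 1(i) come from [1], and residual tests of this kind appear in [4]. Comparing redundant sensors with one another is classical [9,10]. The factor-three triangle inequality is the one used for robust selection by Nemirovsky and Yudin, as presented in [11]. The ordering by noise level in Theorem 3 is borrowed from Lepski's method [12].

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $X^+$ is the pseudo-inverse of $X$. Sensors are indexed by $\mathbb S=\{1,\dots,p\}$. If $X$ is a stack of blocks $X_1,\dots,X_p$, then $X_\Gamma$ is obtained by *removing* the blocks indexed by $\Gamma\subset\mathbb S$.

## 2 Problem Formulation and Preliminaries

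The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+a(t)+v(t),$$

with state in $\mathbb R^n$, known input $u$ and bounded noises $w,v$. The attack $a(t)\in\mathbb R^p$ vanishes outside an unknown set $\mathbb S_a$ with $|\mathbb S_a|\le s$, where $s\ge1$. Sensors outside $\mathbb S_a$ are called *healthy*.

Stacking $\tau\le n$ outputs of sensor $j$ and subtracting the effect of $u$ gives

$$Y_j=\mathcal O_jx^*+\mathbf a_j+\Psi_j,\qquad \|\Psi_j\|\le\bar\Psi_j. \tag{1}$$

Here $x^*$ is the state at the start of the window, $\mathcal O_j$ has rows $C_j,C_jA,\dots,C_jA^{\tau-1}$, and $\mathbf a_j=0$ for healthy $j$. The bounds $\bar\Psi_j$ are known, and $\bar\Psi=(\sum_j\bar\Psi_j^2)^{1/2}$.

**Assumption 1.** The window is $2s$-sparse observable, that is,

$$\delta_{2s}:=\min_{|\Gamma|\le2s}\ \min_{\|x\|=1}\|\mathcal O_\Gamma x\|>0 .$$

For $\tau=n$ this is $2s$-sparse observability of the plant [3]. The bounds of [1] presuppose it, since they divide by $\delta_{2s}$.

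Those bounds also contain $\Delta_s=\max_{|\Gamma|=s}\|I-\mathcal O_\Gamma\mathcal O_\Gamma^+\|$. In fact $\Delta_s=1$. Each of these matrices is an orthogonal projector, and it is nonzero because $\mathcal O_\Gamma$ has $\tau(p-s)>\tau(p-2s)\ge n$ rows.

Fix a tolerance $\epsilon>0$, and let $\mathcal F$ be a family of subsets of $\mathbb S$.

**Algorithm 1.** EX-SEARCH$(\mathcal F,\kappa)$

1. For each $\Gamma\in\mathcal F$, in any order, compute $\hat x=\mathcal O_\Gamma^+Y_\Gamma$.
2. Return the first $\hat x$ with $\|Y_\Gamma-\mathcal O_\Gamma\hat x\|<\kappa\bar\Psi+\epsilon$.
3. If there is none, report failure.

The listing in [1] squares the left side of this test, whereas the error bounds there are derived from the unsquared test. We read the square as a misprint throughout.

**Lemma 1.** Let Assumption 1 hold, and let $\mathcal F$ be any family of sets of at most $s$ sensors, possibly depending on the data.

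(i) Every estimate returned by EX-SEARCH$(\mathcal F,\kappa)$ satisfies

$$\|\hat x-x^*\|\le\frac{(\kappa+1)\bar\Psi+\epsilon}{\delta_{2s}}. \tag{2}$$

(ii) An estimate is returned if $\|Y_\Gamma-\mathcal O_\Gamma x^*\|\le\kappa\bar\Psi$ for some $\Gamma\in\mathcal F$.

**Proof.** (i) Let $\Gamma$ be the accepted set and $J=\Gamma\cup\mathbb S_a$. Then $|J|\le2s$ and $Y_J=\mathcal O_Jx^*+\Psi_J$. Removing blocks cannot increase a norm, so

$$\delta_{2s}\|\hat x-x^*\|\le\|\mathcal O_J(\hat x-x^*)\|\le\|\mathcal O_J\hat x-Y_J\|+\|\Psi_J\|\le\kappa\bar\Psi+\epsilon+\bar\Psi .$$

(ii) The least-squares solution fits $Y_\Gamma$ at least as well as $x^*$ does. ∎

The inequalities in Theorems 1 and 2 of [1] are (2) for two values of $\kappa$. What remains is to find one set that survives the pruning and meets condition (ii).

## 3 Main results

Section 3.1 describes the pruned search space, and Section 3.2 proves the two theorems for it. Section 3.3 removes the median.

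### 3.1 Sensor Types and the Pruned Search Space

**Definition 1 (Sensor type) [1].** Sensors $i$ and $j$ have the same type if $T_{ij}\mathcal O_j=\mathcal O_i$ for a nonsingular matrix $T_{ij}$.

Since the nonsingular matrices form a group, the types partition $\mathbb S$. In each type $Q$, fix a representative $i$ and matrices $T_{ij}$, $j\in Q$, with $T_{ii}=I$. Taking extrema over all these matrices, put

$$M_T=\max\|T_{ij}\|,\qquad m_T=\min\|T_{ij}^{-1}\|,\qquad \bar m_T=\max\|T_{ij}^{-1}\|,\qquad r=M_T\bar\Psi .$$

With $z_Q=\mathcal O_ix^*$, multiplying (1) by $T_{ij}$ gives

$$\hat Y_j:=T_{ij}Y_j=z_Q+\hat{\mathbf a}_j+\hat\Psi_j,\qquad \|\hat\Psi_j\|\le M_T\bar\Psi_j\le r, \tag{3}$$

where $\hat{\mathbf a}_j=T_{ij}\mathbf a_j$ and $\hat\Psi_j=T_{ij}\Psi_j$. In the opposite direction,

$$\|Y_j-\mathcal O_jx^*\|\le\bar m_T\|\hat Y_j-z_Q\|. \tag{4}$$

For a given type $Q$, let $\check Y$ be the coordinatewise median of its measurements $\hat Y_j$. For $c\in\mathbb R^\tau$, write

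$$\mathcal B(c)=\{j\in Q:\|\hat Y_j-c\|\le2r\}.$$

**Definition 2 (Agreement).** A type $Q$ is *large* if $|Q|\ge2s+1$, and *small* otherwise. A small type is *agreeable* if $\mathcal B(\hat Y_k)=Q$ for all $k\in Q$.

The search space $\Sigma_{\mathcal T}$ consists of the sets $\Gamma$ with $|\Gamma|\le s$ whose retained part $Q\setminus\Gamma$ satisfies the following rules in every type $Q$.

- **R1.** If $Q$ is large, then $Q\setminus\Gamma=\mathcal B(\check Y)$.
- **R2.** If $Q$ is small and agreeable, then $Q\setminus\Gamma$ is $Q$ or $\emptyset$.
- **R3.** If $Q$ is small and not agreeable, then $Q\setminus\Gamma\ne Q$.

**Remark 1.** These are the rules of [1]. Its further rule, that an agreeable type with more than $s$ sensors is retained entirely, follows from R2. The printed search space, which we denote by $\Sigma^0_{\mathcal T}$, differs from $\Sigma_{\mathcal T}$ in two respects.

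- It requires $|\Gamma|=s$, although $s$ is only an upper bound on the number of attacked sensors.
- It calls a small type agreeable when $\mathcal B(\check Y)=Q$, with an optional variant based on the mean. This bounds pairwise distances only by $4r$, while the proof of [1, Proposition 1(ii)] uses $2r$. Definition 2 is the condition that this step needs.

### 3.2 Error Bounds Based on a Reference Measurement

Call $c$ a *reference* for $Q$ if $\|c-z_Q\|\le r$. By (3), every healthy measurement is a reference. For any reference $c$, the triangle inequality gives

$$Q\setminus\mathbb S_a\ \subset\ \mathcal B(c)\ \subset\ \{j\in Q:\|\hat Y_j-z_Q\|\le3r\}. \tag{5}$$

Both theorems come from this inclusion.

**Proposition 1.** There is a set $\Gamma_*\in\Sigma_{\mathcal T}$ with $\Gamma_*\subset\mathbb S_a$ such that every sensor $j\notin\Gamma_*$ lies in a type $Q$ with a healthy member and satisfies $\|\hat Y_j-z_Q\|\le3r$.

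**Proof.** Fix a type $Q$ and let $H=Q\setminus\mathbb S_a$. If $H$ is a strict majority of $Q$, as it is in a large type, each coordinate of $\check Y$ lies between two healthy values. Hence

$$\|\check Y-z_Q\|^2\le\sum_{j\in H}\|\hat\Psi_j\|^2\le r^2,$$

so $\check Y$ is a reference. Define $\Gamma_*$ by its retained parts:

$$Q\setminus\Gamma_*=\begin{cases}\mathcal B(\check Y)&\text{if $Q$ is large},\\ \mathcal B(\hat Y_k)=Q&\text{if $Q$ is small and agreeable, and has a member }k\in H,\\ H&\text{otherwise}.\end{cases}$$

By (3) and (5), each retained part contains $H$ and has all its measurements within $3r$ of $z_Q$. It is empty when $H$ is. In particular $\Gamma_*\subset\mathbb S_a$, so $|\Gamma_*|\le s$.

Rules R1 and R2 hold by construction. Rule R3 holds because a small type with $H=Q$ is agreeable, by (5). ∎

**Theorem 1.** Let Assumption 1 hold, and suppose that

$$\|\hat{\mathbf a}_j\|>4M_T\bar\Psi\quad\text{for every attacked sensor $j$ whose type has at least two members.} \tag{6}$$

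Then $\mathbb S_a\in\Sigma_{\mathcal T}$, and EX-SEARCH$(\Sigma_{\mathcal T},\Delta_s)$ returns an estimate with

$$\|\hat x-x^*\|\le[(\Delta_s+1)\bar\Psi+\epsilon]/\delta_{2s}.$$

Any estimate returned by EX-SEARCH$(\Sigma^0_{\mathcal T},\Delta_s)$ obeys the same bound, even without (6).

**Proof.** An attacked sensor $j\notin\Gamma_*$ would share its type with a healthy sensor and satisfy $\|\hat{\mathbf a}_j\|\le3r+r$, contrary to (6). Thus $\Gamma_*=\mathbb S_a$, and $\|Y_{\Gamma_*}-\mathcal O_{\Gamma_*}x^*\|=\|\Psi_{\Gamma_*}\|\le\bar\Psi$. The remaining claims follow from Lemma 1 with $\kappa=\Delta_s=1$. ∎

The statement in [1] mentions only small types in (6). Its proof invokes [1, Proposition 2], which assumes the same condition for large types. Example 2 shows that termination needs it there too.

**Theorem 2.** Let Assumption 1 hold, and let the attack on $\mathbb S_a$ be arbitrary. With $\eta_s=\sqrt{1+9sM_T^2\bar m_T^2}$, EX-SEARCH$(\Sigma_{\mathcal T},\eta_s\Delta_s)$ returns an estimate with

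$$\|\hat x-x^*\|\le[(\eta_s\Delta_s+1)\bar\Psi+\epsilon]/\delta_{2s}.$$

For the constant $\eta=\sqrt{1+16M_T^2m_T^2}$ of [1], any estimate returned by EX-SEARCH$(\Sigma^0_{\mathcal T},\eta\Delta_s)$ obeys this bound with $\eta$ in place of $\eta_s$.

**Proof.** The healthy sensors contribute at most $\bar\Psi^2$ to the squared residual at $x^*$. By Proposition 1 and (4), each of the at most $s$ attacked sensors outside $\Gamma_*$ contributes at most $(3\bar m_Tr)^2$. Therefore

$$\|Y_{\Gamma_*}-\mathcal O_{\Gamma_*}x^*\|^2\le\bar\Psi^2+9s\bar m_T^2r^2=\eta_s^2\bar\Psi^2,$$

and both claims follow from Lemma 1. ∎

**Corollary 1.** If Assumption 1 holds, $\tau=n$ and every pair $(C_j,A)$ is observable, then the search space $\Sigma_{\mathcal T}$ in Theorems 1 and 2 has exactly one member.

**Proof.** All $\mathcal O_j$ are nonsingular, so there is one type. It is large because Assumption 1 forces $p>2s$. Rule R1 allows at most one set, and Proposition 1 provides one. ∎

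**Remark 2.** One may keep the median test of [1] for small types and only allow $|\Gamma|\le s$. An attack-free type is still agreeable, because its median is a reference. An agreeable type with a healthy member has all its measurements within $4r+r$ of $z_Q$. The same proofs then give Theorem 1 with $6$ in place of $4$, and Theorem 2 with $25$ in place of $9$.

### 3.3 SSE Based on a Single Pruning Rule

The factor $s$ in Theorem 2 arises because every sensor is tested against the aggregate noise level. It disappears, along with the median and rules R1–R3, if each sensor is tested at its own level. For $k\in Q$, put

$$N_k=\{j\in Q:\ \bar\Psi_j\ge\bar\Psi_k,\ \ \|\hat Y_j-\hat Y_k\|\le2M_T\bar\Psi_j\}.$$

Let $\Sigma_{\mathcal R}$ consist of the sets $\Gamma$ with $|\Gamma|\le s$ such that, in every type $Q$, the retained part $Q\setminus\Gamma$ is empty or equals $N_k$ for some $k\in Q$.

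**Theorem 3.** Let Assumption 1 hold, and let the attack on $\mathbb S_a$ be arbitrary. Then EX-SEARCH$(\Sigma_{\mathcal R},\kappa)$ returns an estimate satisfying (2) for every $\kappa\ge3M_T\bar m_T$, and in particular for $\kappa=\sqrt{1+16M_T^2\bar m_T^2}\,\Delta_s$. If (6) holds, the same is true for $\kappa=\Delta_s$.

**Proof.** In each type with a healthy member, retain $N_k$ for a healthy $k$ with the smallest $\bar\Psi_k$. Remove all other sensors, and call the removed set $\Gamma$. By (3), $N_k$ contains all healthy members of its type. Hence $\Gamma\subset\mathbb S_a$ and $\Gamma\in\Sigma_{\mathcal R}$.

Each $j\in N_k$ satisfies

$$\|\hat Y_j-z_Q\|\le2M_T\bar\Psi_j+M_T\bar\Psi_k\le3M_T\bar\Psi_j .$$

Applying (4) and summing squares gives $\|Y_\Gamma-\mathcal O_\Gamma x^*\|\le3M_T\bar m_T\bar\Psi$.

The same display gives $\|\hat{\mathbf a}_j\|\le4M_T\bar\Psi$. So (6) forces $\Gamma=\mathbb S_a$, in which case the residual is at most $\bar\Psi$. Lemma 1 completes the proof. ∎

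The space $\Sigma_{\mathcal R}$ allows at most $|Q|+1$ retained parts in a type $Q$. This can be far fewer than R3 allows, but more than R1 or R2 allows. Thus Theorem 2 keeps the rules of [1] at the price of a factor of order $\sqrt s$, while Theorem 3 keeps the form of the constant and changes the rules.

## 4 Illustrative Examples

### 4.1 Search Space Reduction

Enlarging $\Gamma$ cannot increase $\|Y_\Gamma-\mathcal O_\Gamma x^*\|$. By Lemma 1, it therefore suffices to search the inclusion-maximal members of $\Sigma_{\mathcal T}$.

Consider the benchmark of [1], in which $s=2$ and the $p\ge6$ sensors form $p/2$ types of size two. When two, one or no types fail the agreement test, $\Sigma_{\mathcal T}$ has $4$, $1$ or $p/2$ maximal members, respectively. These are the counts reported in [1], against $\binom p2$ for exhaustive search.

### 4.2 Need for the Corrections

In all three examples, $A=I$, $w=0$, $x^*=0$, $\bar\Psi=M_T=1$ and $0<\epsilon\le1$. Assumption 1 holds in each.

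**Example 1 (The agreement test).** Let $s=1$ and $n=\tau=2$, and let $C$ have rows

$$(1,0),\quad(1,0),\quad(0,1),\quad(1,1),\quad(1,-1).$$

The only type with more than one member is $\{1,2\}$, and we take $T_{12}=I$. Let $\bar\Psi_1=\bar\Psi_2=1/\sqrt2$, and let the other noise bounds be zero. With $d=(1,-1)^T$, set

$$\Psi_1=-d/2,\qquad\Psi_2=d/2,\qquad\mathbf a_1=3d .$$

Exactly $s$ sensors are attacked, and (6) holds because $3\sqrt2>4$.

The measurements are $Y_1=5d/2$ and $Y_2=d/2$. Both are within distance $2$ of their mean, of their lower median and of their upper median. The tests of [1] therefore declare the type agreeable, and every set in $\Sigma^0_{\mathcal T}$ retains both sensors.

Since $\mathcal O_1=\mathcal O_2$, every residual is at least $\|Y_1-Y_2\|/\sqrt2=2\ge\Delta_s\bar\Psi+\epsilon$. Hence EX-SEARCH$(\Sigma^0_{\mathcal T},\Delta_s)$ fails under the hypotheses of [1, Theorem 1].

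**Example 2 (The size of $\Gamma$ and the factor $s$).** Let $n=\tau=1$, $p=2s+1$ and $C_j=1$ for all $j$, and let the realized noise be zero. There is one type, and it is large. Without an attack, R1 forces $\Gamma=\emptyset$, so $\Sigma^0_{\mathcal T}$ is empty.

Now let $\mathbf a_j=2$ on $s$ sensors. The median is $0$, and R1 again forces $\Gamma=\emptyset$. The squared least-squares residual is

$$\frac{4s(s+1)}{2s+1}>2s .$$

Here $m_T=\bar m_T=1$ and $\eta=\sqrt{17}$, so the search with $\kappa=\eta$ fails for $s\ge14$, even over $\Sigma_{\mathcal T}$. Growth of order $\sqrt s$ in Theorem 2 is thus unavoidable under R1. The search with $\kappa=\Delta_s$ fails as well, so (6) cannot be restricted to small types.

**Example 3 (Minimum or maximum).** Let $s=1$, $n=2$ and $\tau=1$, and let $C$ have rows

$$(1,0),\quad(9,0),\quad(0,9),\quad(9,9),\quad(9,-9).$$

With sensor $1$ representing the type $\{1,2\}$, we have $m_T=1$, $\bar m_T=9$ and $\eta=\sqrt{17}$. Let the realized noise be zero and $\mathbf a_2=9$. Then $\hat Y_1=0$ and $\hat Y_2=1$, so the type is agreeable under either definition.

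Every candidate retains sensor $2$ and two sensors $k,l\in\{3,4,5\}$. In each case $C_2=\alpha C_k+\beta C_l$ with $|\alpha|,|\beta|\le1$. For any $x$, the residuals $\rho_j=Y_j-C_jx$ therefore satisfy $\rho_2-\alpha\rho_k-\beta\rho_l=9$. By the Cauchy–Schwarz inequality, the residual norm is at least $9/\sqrt3>\sqrt{17}+1$. The search with $\kappa=\eta$ fails over both $\Sigma^0_{\mathcal T}$ and $\Sigma_{\mathcal T}$.

## 5 Conclusion

Under $2s$-sparse observability of the window, the accuracy of an estimate returned by the sensor categorization method depends only on the residual test. Termination needs one surviving hypothesis, and a reference measurement in each type supplies it once the search space is corrected. This proves the theorem of An and Yang on detectable attacks with its original constants, and their theorem on arbitrary attacks with a corrected constant. Using a least noisy healthy sensor as the reference gives a variant of both results without medians.
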